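\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheoremstyle{sc}{3pt}{3pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{sc}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rX}{\mathrm{X}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rW}{\mathrm{W}}

\begin{document}

\title{\textbf{Dimension and Tail Conditions for Consistency of the Jeffreys Power-Expected-Posterior Bayes Factor under an Arbitrary Error Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary:}
The Jeffreys power-expected-posterior (J-PEP) Bayes factor is known to select the true linear model consistently when the errors are Gaussian and the number $p$ of covariates is fixed. We remove both assumptions. For independent errors with an arbitrary common distribution, possibly without any moments, we give an explicit tail criterion for the growth rates of $p$ that preserve consistency under every design matrix. The criterion is sufficient at one level and necessary at a constant multiple of that level, with constants that do not depend on the error distribution. For doubling tails it is exact. Under Student errors with $\nu$ degrees of freedom, for example, it is necessary and sufficient that $p=o((\log n)^{\nu/2})$ if $\nu>2$, that $p=o((\log n)^2)$ if $\nu=2$, and that $p=o(\log n)$ if $\nu<2$. For tails of Weibull or log-normal type we find the critical value of $\log p$, including its constant. For fixed $p$, a non-null model is selected consistently if and only if $x\sqrt{\log x}\,\Prob(|\eps|>x)\to0$, and almost surely if and only if $\E|\eps|\sqrt{\log(2+|\eps|)}<\infty$.

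\section{Introduction}

P\'erez and Berger (2002) proposed to construct the prior of each competing model by averaging its posterior over imaginary data drawn from a reference model. Fouskakis, Ntzoufras and Draper (2015) tempered the imaginary likelihood by a power $1/\delta$ and obtained the \textit{power-expected-posterior} (PEP) priors. In regression their default uses the observed design as the imaginary one, $\delta=n$, the constant model as reference, and a baseline prior proportional to $1/\sigma^2$. This is the J-PEP prior. Fouskakis and Ntzoufras (2016) reduced its Bayes factor to a one-dimensional integral and approximated it by the BIC. Using Casella et al.\ (2009), they deduced consistency in probability for Gaussian errors and a fixed set of covariates.

Much of the later theory for related Bayes factors lets the dimension grow but keeps the errors Gaussian. Moreno, Gir\'on and Casella (2010) and Moreno, Serrano-P\'erez and Torres-Ruiz (2025) treat pairwise comparisons, as does Innocent (2016), whose study includes PEP priors. Moreno, Gir\'on and Casella (2015) treat the posterior over all $2^p$ models. Outside the Gaussian case, Maruyama and Strawderman (2010) prove consistency under spherically symmetric errors in fixed dimension, and Mukhopadhyay (2015) under four moments along a nested sequence of models. The closest work known to us is that of Kim, Kwon and Choi (2012) on information criteria, who showed that the permitted number of covariates depends on the error tail. Their conditions are sufficient ones, and involve $2k$ finite moments, for an integer $k\ge1$, and the eigenvalues of the design. For the BIC penalty and a well-conditioned design they allow $p=o((\log n)^k)$. The dimension conditions below involve no moments and no eigenvalues, and each comes with a converse.

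We index the models $M_\ell$ by the subsets $\ell\subseteq\{1,\dots,p\}$ and write $0$ for the empty set. Every model contains the intercept, so $M_\ell$ has $d_\ell=|\ell|+1$ coefficients. The full design $\rX$ is non-random and has rank $p+1$, where $1\le p\le n-2$. Let $\rH_\ell$ be the hat matrix of $M_\ell$, $\rP_\ell=\mathrm I_n-\rH_\ell$ and $RSS_\ell=\|\rP_\ell\by\|^2$. The Bayes factors are always those of the Gaussian working model, while the data follow
\[
\by=\bmu+\beps,\qquad \bmu=\rX_T\boldsymbol\beta_T,\qquad \eps_1,\dots,\eps_n\ \text{i.i.d.\ from a non-degenerate law }F .
\]
The law $F$ is fixed, and $\eps$ denotes a generic error. A shift of $F$ is absorbed by the intercept, so we assume throughout that $F$ has median zero. The quantities $p$, $\rX$, $T$ and $\boldsymbol\beta_T$ may change with $n$.

The prior model probabilities are assumed to satisfy, for a constant $A\ge0$,
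\begin{equation}\label{prior}
\pi(M_\ell)\le(2p)^A\,\pi(M_{\ell'})\quad\text{whenever $\ell$ and $\ell'$ differ in one covariate.}
\end{equation}
This covers the uniform prior, beta-binomial priors with fixed parameters, and priors proportional to $p^{-c|\ell|}$. The procedure is \textit{consistent} if $\pi(M_T|\by)\to1$ in probability. If some $RSS_\ell$ vanishes, we set $\pi(M_T|\by)=0$.

Write
\[
L=\log n,\qquad s^2=\frac{\|\rP_0\beps\|^2}{n},\qquad \Delta=\min_{\ell\not\supseteq T}\frac{\|\rP_\ell\bmu\|^2}{|T\setminus\ell|},
\]
with $\Delta=\infty$ when $T=0$. Since $F$ need not have a variance, we measure the signal against $s^2$ and require that, in probability,
\begin{equation}\label{signal}
\frac{\Delta}{s^2L}\to\infty\qquad\text{and}\qquad\frac{\|\rP_0\bmu\|^2}{n^2s^2}\to0 .
\end{equation}
For finite variance this says that $\Delta/\log n\to\infty$ and $\|\rP_0\bmu\|=o(n)$. We call the sequence $p=p_n$ \textit{admissible} for $F$ if the procedure is consistent for every sequence of designs and true models that satisfies (\ref{signal}).

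The main result, Theorem~\ref{main}, characterizes the admissible sequences for every $F$, up to a constant factor in the level at which the tail is evaluated. Theorems~\ref{doubling} and~\ref{weibull} remove this factor for two broad classes of tails. Theorem~\ref{fixed} returns to fixed $p$ and identifies all error laws for which the conclusion of Fouskakis and Ntzoufras (2016) holds, in probability and almost surely. Below, ``w.h.p.'' means with probability tending to one, and $c$ and $C$ are positive constants whose values may change.

\section{The J-PEP Bayes factor}

Let $R_\ell=RSS_\ell/RSS_0$. Fouskakis and Ntzoufras (2016, Section 3) showed that
\[
BF_{\ell\,0}=\frac{2\,\Gamma(n-d_\ell)}{\Gamma\big(\frac{n-d_\ell}{2}\big)^2}\int_0^{\pi/2}\frac{(\sin\phi)^{n-2}(\cos\phi)^{n-d_\ell-1}(n+\sin^2\phi)^{\frac{n-d_\ell}{2}}}{(nR_\ell+\sin^2\phi)^{\frac{n-1}{2}}}\,d\phi .
\]
Substituting $z=\sin^2\phi$ gives $BF_{\ell\,0}=f_{|\ell|}(R_\ell)$, where
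\[
f_k(R)=\frac1{B(\alpha,\alpha)}\int_0^1\frac{z^{\frac{n-3}2}(1-z)^{\alpha-1}(n+z)^{\alpha}}{(nR+z)^{\frac{n-1}2}}\,dz,\qquad\alpha=\frac{n-k-1}2,
\]
and $f_0(1)=1$. This is the $g$-prior mixture form of Fouskakis and Ntzoufras (2022). In place of the BIC approximation we use two inequalities.

\begin{lemma}\label{bf}
Let $n\ge16$, $0\le k\le n/2$ and $0<R\le R'\le1$. Then
\[
\Big(\frac R{R'}\Big)^{\frac{n-1}2}\le\frac{f_k(R')}{f_k(R)}\le\Big(\frac{nR+1}{nR'+1}\Big)^{\frac{n-1}2}
\qquad\text{and}\qquad
\frac1{5\sqrt n}\le\frac{f_{k+1}(R)}{f_k(R)}\le\frac1{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The first statement holds because $(nR+z)/(nR'+z)$ is non-decreasing in $z\in[0,1]$. For the second, let $\E^*$ refer to the density proportional to the integrand of $f_k(R)$. Then
\[
\frac{f_{k+1}(R)}{f_k(R)}=\frac{B(\alpha,\alpha)}{B(\alpha-\frac12,\alpha-\frac12)}\;\E^*\big[(1-z)^{-1/2}(n+z)^{-1/2}\big].
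\]
The first factor is the mean of $\sqrt{z(1-z)}$ under the Beta$(\alpha-\frac12,\alpha-\frac12)$ law. It lies in $[\frac14,\frac12]$, because $2z(1-z)\le\sqrt{z(1-z)}\le\frac12$ and $\alpha\ge1$. The second factor is at least $(n+1)^{-1/2}$, which gives the lower bound.

The density of $\E^*$ is proportional to the Beta$(\frac{n-1}2,\alpha)$ density times the non-increasing function $(n+z)^\alpha(nR+z)^{-(n-1)/2}$. Hence $\E^*(1-z)^{-1}\le1+(n-1)/(n-k-3)\le4$, and the second factor is at most $2/\sqrt n$.
\end{proof}

Suppose that $T=0$, and let $q_j=\|(\rH_{\{j\}}-\rH_0)\beps\|^2/s^2$, so that $R_{\{j\}}=1-q_j/n$. By Lemma~\ref{bf}, $BF_{\{j\}\,0}\ge(5\sqrt n)^{-1}\{1-q_j/(n+1)\}^{-(n-1)/2}$. Therefore
\begin{equation}\label{null}
\pi(M_0|\by)\le5\sqrt n\,(2p)^A\exp\Big\{-\frac{n-1}{2(n+1)}\max_jq_j\Big\}.
\end{equation}

For a bound in the other direction, let $\mathcal P_k$ consist of the projections $\rH_{\ell\cup T}-\rH_T$ and $\rH_{\ell\cup T}-\rH_\ell$, where $\ell$ differs from $T$ in exactly $k$ covariates. There are at most $2p^k$ of them. Each has rank at most $k$, and its range lies in that of $\rH=\rH_{\{1,\dots,p\}}-\rH_0$, a projection of rank $p$. Define
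\[
N(x)=\max_{1\le k\le p}\ \max_{\rQ\in\mathcal P_k}\frac{\|\rQ x\|}{\sqrt k},\qquad Z=\frac{N(\beps)^2}{s^2L}.
\]
The seminorm $N$ vanishes on constant vectors and satisfies $N(x)\le\|\rH x\|$.

\begin{lemma}\label{reduce}
Fix $0<\zeta<1$ and a sequence $\omega_n\to0$. Put $D=36/(1-\zeta)$, and suppose that $(A+1)\log(2p)\le(1-\zeta)L/6$. Then $\pi(M_T|\by)\to1$ uniformly over all data for which
\[
s>0,\qquad Z\le\zeta,\qquad\Delta\ge Ds^2L,\qquad\|\rP_0\bmu\|^2\le\omega_nn^2s^2 .
\]
\end{lemma}

\begin{proof}
We have $pL=o(n)$ and $RSS_T=ns^2-\|(\rH_T-\rH_0)\beps\|^2$, so
\begin{equation}\label{rsst}
s^2(n-pL)\le RSS_T\le ns^2 .
\end{equation}
Since $RSS_0\le2\|\rP_0\bmu\|^2+2ns^2$, it follows that $nR_T\to\infty$.

Take $\ell\ne T$, with $a=|T\setminus\ell|$, $b=|\ell\setminus T|$ and $k=a+b$. Comparing both models with $M_{\ell\cup T}$, and noting that $\rH_{\ell\cup T}-\rH_T\in\mathcal P_b$ if $b\ge1$, we get
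\[
RSS_\ell-RSS_T=\|\rP_\ell\bmu+(\rH_{\ell\cup T}-\rH_\ell)\beps\|^2-\|(\rH_{\ell\cup T}-\rH_T)\beps\|^2\ge\kappa s^2L,
\]
where $\kappa=(\sqrt{aD}-\sqrt{\zeta k})_+^2-\zeta b$ and $|\kappa|\le Dk$. Thus $R_\ell\ge(1+x)R_T$, with $x=\kappa s^2L/RSS_T=(1+o(1))\kappa L/n\to0$ uniformly.

Since $nR_T\to\infty$, the first part of Lemma~\ref{bf} gives, for either sign of $x$,
\[
-2\log\frac{f_{|\ell|}(R_\ell)}{f_{|\ell|}(R_T)}\ge-2\log\frac{f_{|\ell|}((1+x)R_T)}{f_{|\ell|}(R_T)}=(1+o(1))\kappa L .
\]
The second part gives $f_{|\ell|}(R_T)/f_{|T|}(R_T)\le5^an^{(a-b)/2}$. Hence
\[
-2\log BF_{\ell\,T}\ge\big\{(1-\zeta)k-2a+(\sqrt{aD}-\sqrt k)_+^2-o(k)\big\}L .
\]
If $a\le(1-\zeta)k/4$, then $(1-\zeta)k-2a\ge(1-\zeta)k/2$. Otherwise $aD\ge9k$, and the squared term is at least $4k$. In both cases $BF_{\ell\,T}\le n^{-(1-\zeta)k/5}$ for large $n$. By (\ref{prior}), the posterior odds against $M_T$ are at most $\sum_{k\ge1}\{(2p)^{A+1}n^{-(1-\zeta)/5}\}^k$, which tends to zero.
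\end{proof}

We close this section with three standard facts about the errors. First, zero is a median of $F$. Almost surely, for large $n$, at least $n/3$ errors are therefore non-negative and at least $n/3$ are non-positive. Since $2n^2s^2=\sum_{i,j}(\eps_i-\eps_j)^2$, we then have
\begin{equation}\label{median}
\tfrac16\|\beps\|^2\le ns^2\le\|\beps\|^2 .
\end{equation}
In particular $\liminf s^2>0$ almost surely.

Second, the vector $\rP_0\beps/s$, taken as zero when $s=0$, is exchangeable. Its coordinates sum to zero and its squared norm is at most $n$. Its second moment matrix is thus a multiple of $\rP_0$, with factor at most $n/(n-1)$. For every $F$ and every design,
\begin{equation}\label{exch}
\E[Z;\,s>0]\le\E\Big[\frac{\|\rH\beps\|^2}{s^2L};\,s>0\Big]\le\frac{2p}L .
\end{equation}

Third, let a random vector $\xi$ satisfy $\E\exp(u^\top\xi)\le\exp(w\|u\|^2/2)$ for all $u$ in the range of $\rH$. Integrating over a Gaussian $u$, as in Hsu, Kakade and Zhang (2012), gives $\E\exp\{\gamma\|\rQ\xi\|^2/(2w)\}\le(1-\gamma)^{-k/2}$ for $\rQ\in\mathcal P_k$ and $0<\gamma<1$. A union bound and a geometric sum yield
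\begin{equation}\label{max}
\Prob\big(N(\xi)^2>x\big)\le\frac{4p}{\sqrt{1-\gamma}}\,e^{-\gamma x/(2w)},\qquad\text{and so}\qquad\E N(\xi)^2\le Cw\log(2p).
\end{equation}

\section{The J-PEP Bayes factor with a growing number of covariates}

\subsection{The tail criterion}

The function $a\mapsto\E\min(\eps^2/a,1)$ decreases continuously from $\Prob(\eps\ne0)$ to zero. For large $n$ there is therefore a unique $v_n>0$ with
\[
\E\min(\eps^2,nv_n)=v_n .
\]
This truncated second moment increases to $\E\eps^2\le\infty$. Put $e_i=\eps_i/\sqrt{v_n}$ and $G_n(x)=\Prob(\eps^2>v_nx)$. Then $\int_0^nG_n=1$, and so $xG_n(x)\le1$ for $x\le n$. For $1\le t\le n$ define, with $m$ ranging over integers,
\[
U_n(t)=\max_{1\le m\le n/\max(p,t)}p\,m\,G_n(mt),\qquad V_n(t)=\max_{m\ge1}\ p\,\Big\{\frac{G_n(t/m)}2\Big\}^m .
\]
Think of $p$ covariates that indicate disjoint groups of size $m$. The quantity $U_n$ counts the groups that reach level $t$ through a single large error. The quantity $V_n$ counts those that reach it because all $m$ errors are moderately large and share a sign. We shall see that, up to constants, no design does worse.

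Let $m_*=\lfloor n/\max(p,t)\rfloor$, $x_*=m_*t\le n$ and $\lambda=2tU_n(t)/p$. Taking $m=\lfloor x/t\rfloor$ and $m=m_*$ in the definition of $U_n$ gives
\begin{equation}\label{tail}
G_n(x)\le\frac\lambda x\quad(t\le x\le x_*),\qquad nG_n(x_*)\le2U_n(t)\max(1,t/p).
\end{equation}
Consequently,
\begin{equation}\label{rest}
\int_t^nG_n\le\lambda L+nG_n(x_*)\le4U_n(t)\qquad\text{if }t\le L\text{ and }p\ge L^2 .
\end{equation}

\begin{lemma}\label{upper}
There is an absolute constant $C_0$ with the following property. If $0<\eta\le1$ and $U_n(\eta L)+V_n(\eta L)\to0$, then $\log(2p)\le C_0\eta L$ for large $n$, and $Z\le C_0\eta$ w.h.p., for every sequence of designs and true models.
\end{lemma}

\begin{proof}
Every subsequence has a further one along which either $p/L\to0$ or $p\ge cL$. The first case follows from (\ref{exch}), so assume that $p\ge cL$. Put $t=\eta L$. Then
\[
p\to\infty,\qquad p\lambda=o(L),\qquad\lambda\to0,\qquad nG_n(x_*)\to0 .
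\]

\textit{Step 1: the dimension and the scale.} For $0<x\le t$, take $m=\lceil t/x\rceil\le2t/x$ in the definition of $V_n$. Once $V_n(t)\le1$, this gives
\begin{equation}\label{subg}
G_n(x)\le2p^{-1/m}\le2\exp\{-x\log p/(2t)\}.
\end{equation}
If $p\ge L^2$, then (\ref{rest}) and (\ref{subg}) show that $1=\int_0^nG_n\le4t/\log p+o(1)$. Hence $\log(2p)\le6t$ for large $n$. The same bound is trivial if $p<L^2$.

The variable $n^{-1}\sum_i\min(e_i^2,n)$ has mean one. By (\ref{tail}), its variance is at most
\[
n^{-1}\int_0^n2xG_n(x)\,dx\le2t/n+2\lambda+nG_n(x_*)\to0 .
\]
By (\ref{median}), $s^2\ge v_n/7$ w.h.p. It thus suffices to show that $N(e)^2\le Ct$ w.h.p., with $C$ absolute.

\textit{Step 2: a decomposition.} Let $u_i$ be the $i$th column of $\rH$ and $h_i=\|u_i\|^2$, so that $\sum_ih_i=p$ and $\sum_iu_iu_i^\top=\rH$. Put $g_i=e_i1\{t<e_i^2\le x_*\}$. By (\ref{tail}),
\begin{equation}\label{weak}
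\Prob(g_i^2>x)\le\lambda/x\qquad\text{for all }x>0 .
\end{equation}
Hence $\Prob(\max_ih_ig_i^2>t)\le p\lambda/t\to0$. Also $\Prob(\max_ie_i^2>x_*)\to0$. Set
\[
\tau=t/(\log p)^2,\qquad\theta=p\lambda/\tau=o\big((\log p)^2\big).
\]
Then $e=\xi+g'+g''$ w.h.p., where
\[
\xi_i=e_i1\{e_i^2\le t\},\qquad g_i'=g_i1\{h_ig_i^2\le\tau\},\qquad g_i''=g_i1\{\tau<h_ig_i^2\le t\}.
\]

\textit{Step 3: the vector $\xi$.} Its coordinates are i.i.d., so $N(\xi)=N(\xi-\E\xi)$. By (\ref{subg}) and the usual equivalence of sub-Gaussian tail and moment generating function bounds (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8), (\ref{max}) applies to $\xi-\E\xi$ with $w=Ct/\log p$. Taking $\gamma=1/2$ and $x=8w\log p$ gives $N(\xi)^2\le Ct$ with probability at least $1-6/p$.

\textit{Step 4: the vector $g'$.} By (\ref{weak}), $\E[|g_i|;\,g_i^2>x]\le2\lambda/\sqrt x$. So the $i$th coordinate of $\E g'$ differs from the constant $\E g_1$ by at most $2\lambda\sqrt{h_i/\tau}$. Hence $N(\E g')^2\le4\lambda\theta=o(L)$.

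Let $\rW=\sum_i(g_i')^2u_iu_i^\top$. From (\ref{weak}) we have $\E(g_i')^4\le2\lambda\tau/h_i$ whenever $h_i>0$, and $\E g_1^2\le\min\{1,\lambda(1+L)\}$. In the operator and Frobenius norms, respectively,
\[
\|\E\rW\|\le\min\{1,\lambda(1+L)\},\qquad\E\|\rW-\E\rW\|_F^2\le\sum_ih_i^2\,\E(g_i')^4\le2p\lambda\tau .
\]
Multiply the coordinates of $g'$ by independent random signs. Given $g'$, the resulting vector satisfies the hypothesis of (\ref{max}) with $w=\|\rW\|$. By symmetrization,
\[
\E N(g'-\E g')^2\le C\log p\;\E\|\rW\|\le C\min\{1,\lambda(1+L)\}\log p+C\sqrt{p\lambda t}.
\]
The last term is $o(L)$. So is the preceding one, as is seen by separating $p\le L^2$ from $p>L^2$. Thus $N(g')^2\le t$ w.h.p.

\textit{Step 5: the vector $g''$.} Let $J=\{i:g_i''\ne0\}$, and put $\bar u_i=u_i/\sqrt{h_i}$ when $h_i>0$. The events $\{i\in J\}$ are independent, with probabilities at most $\theta h_i/p$. Therefore
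\[
\E|J|\le\theta,\qquad\E\sum_{i,j\in J,\ i\ne j}(\bar u_i^\top\bar u_j)^2\le\frac{\theta^2}{p^2}\sum_{i,j}\rH_{ij}^2=\frac{\theta^2}p\to0 .
\]
It follows that, w.h.p., $|J|\le(\log p)^2$ and the Gram matrix of $(\bar u_i)_{i\in J}$ has norm at most $2$.

For $\rQ\in\mathcal P_k$, let $I_\rQ=\{i:h_i>0,\ \|\rQ\bar u_i\|^2>p^{-1/2}\}$. This set is non-random, and $\sum_{i\in I_\rQ}h_i\le\sqrt p\sum_i\|\rQ u_i\|^2\le k\sqrt p$. Hence
\[
\Prob\big(|J\cap I_\rQ|\ge3k\big)\le\frac{(k\theta/\sqrt p)^{3k}}{(3k)!}\le\Big(\frac\theta{\sqrt p}\Big)^{3k}.
\]
The sum of these probabilities over all $k$ and $\rQ$ is at most $2\sum_{k\ge1}(\theta^3/\sqrt p)^k\to0$. So, w.h.p., $|J\cap I_\rQ|<3k$ for all $k$ and $\rQ\in\mathcal P_k$ simultaneously.

Finally, $\rQ g''=\sum_{i\in J}\sqrt{h_i}\,g_i\,\rQ\bar u_i$, and the coefficients $\sqrt{h_i}\,|g_i|$ are at most $\sqrt t$. We use the Gram bound on $J\cap I_\rQ$ and the triangle inequality on $J\setminus I_\rQ$ to get
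\[
\|\rQ g''\|\le\sqrt{6kt}+(\log p)^2p^{-1/4}\sqrt t\le3\sqrt{kt}.
\]
Thus $N(g'')^2\le9t$ w.h.p., which completes the proof.
\end{proof}

The converse uses indicators of disjoint groups that leave at least one observation uncovered. Such columns and the intercept are linearly independent, and we complete them arbitrarily to a design of rank $p+1$. If covariate $j$ indicates a group $S$, then
\begin{equation}\label{group}
q_j\ge\frac n{|S|\,\|e\|^2}\Big\{\sum_{i\in S}(e_i-\bar e)\Big\}^2,\qquad\bar e=\frac1n\sum_{i=1}^ne_i .
\end{equation}

\begin{lemma}\label{lower}
Let $K\ge800$, and suppose that $U_n(KL)+V_n(KL)$ does not tend to zero. Then there are designs for which $\limsup_n\Prob(\max_jq_j\ge KL/800)>0$.
\end{lemma}

\begin{proof}
Put $t=KL$ and work along a suitable subsequence.

\textit{Case 1: $U_n(t)\ge c$.} Let $m$ attain the maximum, and put $G=G_n(mt)\le1/t$. Use $\lceil p/2\rceil$ groups of size $m$. They cover at most $(n+n/t)/2<n$ observations. Since $G\to0$, we can choose a set $I$ of covered observations with $\min(c/2,1/200)\le|I|G\le1/100$.

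Fix $i\in I$, let $S$ be its group, and put $a_j=1\{j\in S\}-m/n$. Let $E_i$ be the event that
\[
\max_{j\ne i}e_j^2\le n,\qquad\max_{j\in I\setminus\{i\}}e_j^2\le mt,\qquad\sum_{j\ne i}e_j^2\le100n,\qquad\Big|\sum_{j\ne i}a_je_j\Big|\le15\sqrt m .
\]
The first condition has probability at least $(1-1/n)^{n-1}>0.367$, and the second fails with probability at most $0.01$. Under the first, we may replace $e_j$ by $e_j1\{e_j^2\le n\}$, whose second moment is at most one. After this replacement the third sum has mean at most $n$. The fourth has second moment at most $m+1$, because $\sum_ja_j=0$ and $\sum_ja_j^2\le m$. Markov's inequality gives $\Prob(E_i)\ge0.367-0.02-2/225>1/3$.

The event $E_i$ is independent of $e_i$, and the events $E_i\cap\{e_i^2>mt\}$, $i\in I$, are disjoint. Their union has probability at least $|I|G/3$. On the $i$th of them, $|\sum_ja_je_j|\ge(1-m/n)|e_i|-15\sqrt m\ge|e_i|/2$ for large $n$. By (\ref{group}), the statistic of the group $S$ is then at least
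\[
\frac{n\,e_i^2}{4m(e_i^2+100n)}\ge\frac18\min\Big(\frac nm,\frac{e_i^2}{100m}\Big)\ge\frac t{800}.
\]

\textit{Case 2: $V_n(t)\ge c$.} Let $m$ attain the maximum. If $m=1$ we are in Case 1, so assume that $m\ge2$. We have $m\le\log_2(p/c)\le2L$ for large $n$. Moreover $p\to\infty$, since bounded $p$ would force bounded $m$ and $G_n(t/m)\to0$.

Use $\lfloor p/m'\rfloor$ groups of size $m'=\lceil m/2\rceil\le2m/3$. For one of the two signs, $\Prob(\pm e_i>\sqrt{t/m})\ge G_n(t/m)/2$. All members of a given group satisfy this inequality with probability at least $(c/p)^{2/3}$. The groups are independent and $m'=O(\log p)$, so w.h.p.\ this happens in some group.

Also, $\Prob(\|e\|^2\le100n)\ge(1-1/n)^n-0.01>1/3$ for large $n$. On this event $|\bar e|\le10\le\frac12\sqrt{t/m}$. By (\ref{group}), the statistic of the group just found is then at least $m't/(400m)\ge t/800$.
\end{proof}

Choose $\eta\le1$ with $(A+1)C_0\eta\le1/12$, and let $K=2400(A+1)$. Under the hypothesis of Lemma~\ref{upper} and condition (\ref{signal}), the requirements of Lemma~\ref{reduce} hold w.h.p., with $\zeta=1/2$ and a suitable $\omega_n$. Under the hypothesis of Lemma~\ref{lower}, take $T=0$, for which (\ref{signal}) is automatic. Then (\ref{null}) gives $\pi(M_0|\by)\le5\sqrt n\,(2n)^An^{-(A+1)}\to0$ on events whose probabilities do not tend to zero. This proves the main result.

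\begin{theorem}\label{main}
There are constants $0<\eta<K$, depending only on $A$, such that the following holds for every non-degenerate error law $F$, every sequence $1\le p\le n-2$ and all model priors satisfying (\ref{prior}).
\begin{enumerate}
\item[(i)] If $U_n(\eta\log n)+V_n(\eta\log n)\to0$, then $p$ is admissible.
\item[(ii)] If $p$ is admissible, then $U_n(K\log n)+V_n(K\log n)\to0$.
\end{enumerate}
\end{theorem}

\subsection{Doubling tails}

Suppose that
\begin{equation}\label{dbl}
\Prob(|\eps|>x)\le C\,\Prob(|\eps|>2x)\qquad\text{for all }x>0 .
\end{equation}
This holds whenever the tail is regularly varying, with any finite index. We show that the constants in Theorem~\ref{main}, and the term $V_n$, then play no role.

Let $1\le t\le t'\le\min(\kappa t,n)$. If $m$ is allowed in $U_n(t)$, then $m'=\max(1,\lfloor mt/t'\rfloor)$ is allowed in $U_n(t')$. It satisfies $m\le2\kappa m'$ and $m't'\le\kappa mt$. By (\ref{dbl}), $U_n(t)\le C_\kappa U_n(t')$. In particular,
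\[
U_n(\eta L)\le CU_n(L)\qquad\text{and}\qquad U_n(L)\le CU_n(KL).
\]

It remains to show that $U_n(L)\to0$ implies $V_n(\eta L)\to0$. If $p\ge L^2$ and $n$ is large, (\ref{rest}) gives $\int_0^LG_n\ge1/2$, and hence $G_n(1/4)\ge1/(4L)$. Iterating (\ref{dbl}) yields $G_n(L)\ge L^{-r}$ for a constant $r\ge2$. Since $pG_n(L)\le U_n(L)\le1$, we have $p\le L^r$ in all cases.

Now consider the terms of $V_n(\eta L)$. Those with $m\le3r$ are at most $pG_n(\eta L/(3r))\le CU_n(L)$. Those with $3r<m\le\sqrt L$ are at most $L^r(\eta\sqrt L)^{-3r}$, because $G_n(x)\le1/x$. The others are at most $L^r2^{-\sqrt L}$. All three bounds tend to zero, and Theorem~\ref{main} gives an exact criterion.

\begin{theorem}\label{doubling}
Under (\ref{dbl}), the sequence $p$ is admissible if and only if
\[
\max_{1\le m\le n/\max(p,\,\log n)}\ p\,m\,\Prob\big(\eps^2>m\,v_n\log n\big)\to0 .
\]
\end{theorem}

\subsection{Intermediate tails}

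Let $\psi(x)=-\log\Prob(\eps^2>x)$, and suppose that
\begin{equation}\label{rv}
\psi\text{ is regularly varying at infinity with index }\rho\in[0,1),\qquad\psi(x)/\log x\to\infty .
\end{equation}
All moments are then finite. Let $\sigma^2$ be the variance of $F$, so that $s^2\to\sigma^2$. Put $x_n=\sigma^2L$ and $\psi_n=\psi(x_n)=o(L)$.

Assume first that $\log p\le(1-5\vartheta)\psi_n$ for some $0<\vartheta<1/5$, and let $\xi_i=\eps_i1\{\eps_i^2\le x_n\}$. By H\"older's inequality,
\[
\E\|\rH(\beps-\xi)\|^2\le p\,\E[\eps^2;\,\eps^2>x_n]\le Cp\,e^{-(1-\vartheta)\psi_n}\to0 .
\]
Put $w=x_n/\{2(1-\vartheta)\psi_n\}\to\infty$. The function $\psi(x)/x$ has negative index, so it is asymptotic to a non-increasing function (Bingham, Goldie and Teugels 1987, Theorem 1.5.3). Hence there is a fixed $x_0$ such that $x/(2w)\le(1-\vartheta/2)\psi(x)$ for $x_0\le x\le x_n$. With $Y=\xi_1/\sqrt w$, we obtain
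\[
\varpi:=\E e^{Y^2/2}-1\le\frac1{2w}\int_0^{x_n}e^{x/(2w)-\psi(x)}\,dx=O(1/w)\to0 .
\]
For $|u|\le1$, we have $\log\E e^{u(Y-\E Y)}\le\frac12u^2\,\E(Y^2e^{|Y|})\le C\varpi u^2$. For $|u|>1$, the inequality $uY\le(u^2+Y^2)/2$ bounds the same quantity by $u^2/2+\varpi+|u|\sqrt{2\varpi}$. For large $n$, (\ref{max}) therefore applies to $\xi-\E\xi$ with $(1+\vartheta)w$ in place of $w$. Taking $\gamma=1-\vartheta$ gives
\[
\Prob\big(N(\xi)^2>(1-\vartheta)x_n\big)\le Cp\exp\Big\{-\frac{(1-\vartheta)^3}{1+\vartheta}\,\psi_n\Big\}\le Ce^{-\vartheta\psi_n}\to0 .
\]
So $Z\le1-\vartheta/2$ w.h.p. Since $\log p=o(L)$, Lemma~\ref{reduce} shows that $p$ is admissible.

Assume next that $\log p\ge(1+\vartheta)\psi_n$ along a subsequence, for some $\vartheta>0$. Take $T=0$, and let the covariates be the indicators of the first $p$ observations. Choose $\kappa>0$ with $(1+\kappa)^2\le1+\vartheta/2$, and put $L'=L+2A\log(2p)$ and $x_n'=(1+\kappa)\sigma^2L'$.

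If $L'\le(1+\kappa)L$, then $\psi(x_n')\le(1+\vartheta/2)\psi_n$ for large $n$. Otherwise $x_n'=O(\log p)$, and $\psi(x_n')=o(\log p)$. In both cases $p\,e^{-\psi(x_n')}\to\infty$, so $\max_{j\le p}\eps_j^2>x_n'$ w.h.p. The sample mean and variance of the errors converge, so $\max_jq_j\ge(1+\kappa/2)L'$ w.h.p. By (\ref{null}), $\pi(M_0|\by)\to0$ in probability along the subsequence. We have proved the following.

\begin{theorem}\label{weibull}
Under (\ref{rv}), the sequence $p$ is admissible if $\limsup_n\log p/\psi(\sigma^2\log n)<1$. It is not admissible if this upper limit exceeds $1$.
\end{theorem}

\section{The J-PEP Bayes factor with a fixed number of covariates}

Now let $p$ and $T$ be fixed. We use the separation condition of Casella et al.\ (2009) in the form
\begin{equation}\label{sep}
0<\liminf_n\frac{\|\rP_\ell\bmu\|^2}n\le\limsup_n\frac{\|\rP_\ell\bmu\|^2}n<\infty\qquad\text{for every }\ell\not\supseteq T .
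\end{equation}
For almost sure statements we also assume that the rows $\boldsymbol x_i$ of $\rX$ come from one infinite sequence, with
\begin{equation}\label{rows}
\liminf_n\lambda_{\min}(\rX^\top\rX/n)>0,\qquad\sup_n\frac1n\sum_{i\le n}\|\boldsymbol x_i\|^4<\infty .
\end{equation}

By (\ref{exch}), $Z\to0$ in probability for every $F$. The almost sure version follows from a truncation argument of the kind used for self-normalized laws of the iterated logarithm (Griffin and Kuelbs 1989).

\begin{lemma}\label{as}
Under (\ref{rows}), $Z\to0$ almost surely for every non-degenerate $F$.
\end{lemma}

\begin{proof}
We have $\|\rH\beps\|^2\le C\|\rX^\top\rP_0\beps\|^2/n$. Let $(x_i)$ be a column of $\rX$, with running mean $\bar x_n=O(1)$. By (\ref{median}), it suffices to show that almost surely, for large $j$ and $2^j\le n\le2^{j+1}$,
\begin{equation}\label{lil}
\Big\{\sum_{i\le n}(x_i-\bar x_n)\eps_i\Big\}^2\le Cj^{2/3}\sum_{i\le n}\eps_i^2 .
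\end{equation}
Put $t=j^{1/4}$, and choose $\gamma>0$ with $2^j\,\E\min(\eps^2/\gamma^2,1)=t$. Let $\xi_i$ be the centered version of $(\eps_i/\gamma)1\{|\eps_i|\le\gamma\}$, so that $|\xi_i|\le2$ and $\E\xi_i^2\le t2^{-j}$. Consider the three inequalities
\begin{gather*}
\sum_{i\le2^j}\min(\eps_i^2/\gamma^2,1)\ge t/2,\qquad\max_{n\le2^{j+1}}\Big(\sum_{i\le n}x_i\xi_i\Big)^2\le tj^{2/3},\\
\sum_{i\le2^{j+1}}(1+x_i^2)\,1\{|\eps_i|>\gamma\}\le j^{2/3}.
\end{gather*}
The first fails with probability at most $e^{-t/8}$, by Chernoff's bound. The second fails with probability at most $Cj^{-4/3}$, by Doob's inequality, since the last partial sum has fourth moment at most $Ct^2$. The third sum has mean and variance at most $Ct$, so the third inequality fails with probability at most $Cj^{-13/12}$. By the Borel--Cantelli lemma, all three hold for large $j$ and every column, including the intercept.

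Split the sum in (\ref{lil}) according to whether $|\eps_i|\le\gamma$. The first part equals $\gamma\sum_{i\le n}(x_i-\bar x_n)\xi_i$. Its square is at most $C\gamma^2tj^{2/3}$, and $\gamma^2t\le2\sum_{i\le n}\eps_i^2$ by the first inequality. The second part is bounded by the Cauchy--Schwarz inequality together with the third.
\end{proof}

If $T=0$, Lemma~\ref{reduce} now gives consistency for every $F$. Let $T\ne0$, and put $c_n=n/\sqrt L$. By (\ref{median}) and (\ref{sep}), the second part of (\ref{signal}) holds almost surely, and the first holds whenever $\|\beps\|^2/c_n^2\to0$. Lemma~\ref{reduce} therefore gives $\pi(M_T|\by)\to1$, in either mode of convergence, once $\|\beps\|^2/c_n^2\to0$ in that mode.

If $x\sqrt{\log x}\,\Prob(|\eps|>x)\to0$, then
\[
\E\min\big(\|\beps\|^2/c_n^2,1\big)\le\frac n{c_n^2}\int_0^{c_n}2x\,\Prob(|\eps|>x)\,dx=o\Big(\frac n{c_n\sqrt{\log c_n}}\Big)=o(1).
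\]
Next, for $x\ge0$ we have $\sum_{n\ge2}\min(x^2/c_n^2,1)\le C\{1+x\sqrt{\log(2+x)}\}$. Hence, if $\E|\eps|\sqrt{\log(2+|\eps|)}<\infty$, the series $\sum_n\eps_n^2/c_n^2$ converges almost surely. Kronecker's lemma then gives $\|\beps\|^2/c_n^2\to0$ almost surely.

For the converses, let $\ell$ be obtained by deleting one covariate from $T$. Suppose that $Z\le1/16$ and that some $|\eps_i|$ with $i\le n$ exceeds $\kappa c_n$. By (\ref{median}), $s^2L\ge\kappa^2n/6$. For a large constant $\kappa$, (\ref{sep}) then gives $\|\rP_\ell\bmu\|^2\le s^2L/16$, and so $RSS_\ell-RSS_T\le s^2L/4$. By Lemma~\ref{bf} and (\ref{rsst}), for large $n$,
\[
BF_{\ell\,T}\ge\sqrt n\,(RSS_T/RSS_\ell)^{(n-1)/2}\ge n^{1/4},\qquad\text{so that}\qquad\pi(M_T|\by)\le(2p)^An^{-1/4}.
\]

Suppose that $x\sqrt{\log x}\,\Prob(|\eps|>x)\ge c$ along a sequence $x\to\infty$. Let $n$ be the largest integer with $\kappa c_n\le x$. Then $n\sim x\sqrt{\log x}/\kappa$, and $\Prob(\max_{i\le n}|\eps_i|>\kappa c_n)$ stays away from zero. Consistency therefore fails. If $\E|\eps|\sqrt{\log(2+|\eps|)}=\infty$, then $\sum_n\Prob(|\eps_n|>\kappa c_n)=\infty$, and almost surely $|\eps_n|>\kappa c_n$ infinitely often. Together with Lemma~\ref{as}, this gives $\liminf_n\pi(M_T|\by)=0$ almost surely. We summarize.

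\begin{theorem}\label{fixed}
Let $p$ and $T\ne0$ be fixed, and assume (\ref{sep}).
\begin{enumerate}
\item[(i)] $\pi(M_T|\by)\to1$ in probability if and only if $x\sqrt{\log x}\,\Prob(|\eps|>x)\to0$ as $x\to\infty$.
\item[(ii)] Assume also (\ref{rows}). If $\E|\eps|\sqrt{\log(2+|\eps|)}<\infty$, then $\pi(M_T|\by)\to1$ almost surely. Otherwise $\liminf_n\pi(M_T|\by)=0$ almost surely.
\end{enumerate}
If $T=0$, then $\pi(M_0|\by)\to1$ in probability for every non-degenerate $F$, and almost surely under (\ref{rows}).
\end{theorem}

\section{Examples}

Suppose that $\Prob(|\eps|>x)\asymp x^{-\nu}$ as $x\to\infty$. This is the case for Student errors, and for Gaussian errors with any fixed proportion of Student contamination. Theorem~\ref{doubling} applies, and direct calculation gives the following table.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
Tail index & Order of $v_n$ & Order of $U_n(L)$ & $p$ is admissible if and only if\\
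\hline
$\nu>2$ & $1$ & $p/L^{\nu/2}$ & $p=o((\log n)^{\nu/2})$\\
$\nu=2$ & $L$ & $p/L^2$ & $p=o((\log n)^2)$\\
$0<\nu<2$ & $n^{2/\nu-1}$ & $\min\{p/L,(p/L)^{\nu/2}\}$ & $p=o(\log n)$\\
\hline
\end{tabular}
\end{center}

The limit is not monotone in $\nu$: two degrees of freedom permit more covariates than three. At $\nu=2$ the residual variance grows like $\log n$, which suppresses false inclusions. The price is that (\ref{signal}) asks for a stronger signal. No error law has a limit below that of the last row, since (\ref{exch}) and Lemma~\ref{reduce} show that $p=o(\log n)$ is always admissible.

By Theorem~\ref{weibull}, the critical value of $\log p$ is asymptotic to $\sqrt{2\log n}$ for Laplace errors, and to $(\log\log n)^2/8$ for shifted standard log-normal errors. If $\Prob(\eps^2>x)\le2e^{-x/w}$, as for Gaussian errors, Theorem~\ref{main} shows that $p\le n^c$ is admissible for some $c>0$.

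Finally, let $p$ be fixed and $\Prob(|\eps|>x)\asymp x^{-1}(\log x)^{-\kappa}$. By Theorem~\ref{fixed}, a non-null model is selected consistently exactly when $\kappa>1/2$, and almost surely exactly when $\kappa>3/2$. A finite mean corresponds to $\kappa>1$. It is thus neither necessary for the first property nor sufficient for the second.

\section{Discussion}

The number of covariates that the J-PEP procedure can handle under every design is governed by two explicit functionals of the error tail, and group indicators are least favorable up to constants. The thresholds in Theorems~\ref{doubling} and~\ref{weibull} do not depend on $A$. Under these tails, a beta-binomial correction for multiplicity therefore gains nothing over the uniform model prior, in contrast with the Gaussian findings of Moreno et al.\ (2015). The J-PEP prior entered only through Lemma~\ref{bf} and $f_0(1)=1$. All four theorems consequently hold also for the $g$-prior with $g=n$, and for the BIC-type weights $n^{-k/2}R^{-(n-1)/2}$.

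For a general $F$, a constant factor remains between the two levels in Theorem~\ref{main}. In particular, the theorem does not identify the critical power of $n$ for sub-Gaussian errors. The boundary case of Theorem~\ref{weibull} is also left open. The dimension limits concern the worst design, and a particular design with small leverages may allow more covariates.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), \textit{Regular Variation}, Cambridge University Press.

Casella, G., Gir\'on, F.J., Mart\'inez, M.L. and Moreno, E. (2009), `Consistency of Bayesian procedures for variable selection', \textit{Annals of Statistics} \textbf{37}, 1207--1228.

Fouskakis, D. and Ntzoufras, I. (2016), `Limiting behavior of the Jeffreys power-expected-posterior Bayes factor in Gaussian linear models', \textit{Brazilian Journal of Probability and Statistics} \textbf{30}, 299--320; arXiv:1307.2435.

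Fouskakis, D. and Ntzoufras, I. (2022), `Power-expected-posterior priors as mixtures of $g$-priors in normal linear models', \textit{Bayesian Analysis} \textbf{17}; arXiv:2002.05782.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015), `Power-expected-posterior priors for variable selection in Gaussian linear models', \textit{Bayesian Analysis} \textbf{10}, 75--107.

Griffin, P.S. and Kuelbs, J.D. (1989), `Self-normalized laws of the iterated logarithm', \textit{Annals of Probability} \textbf{17}, 1571--1601.

Hsu, D., Kakade, S.M. and Zhang, T. (2012), `A tail inequality for quadratic forms of subgaussian random vectors', \textit{Electronic Communications in Probability} \textbf{17}, no.~52.

Innocent, J.K. (2016), \textit{Bayes Factors Consistency for Nested Linear Models with Increasing Dimensions}, thesis, University of Puerto Rico.

Kim, Y., Kwon, S. and Choi, H. (2012), `Consistent model selection criteria on high dimensions', \textit{Journal of Machine Learning Research} \textbf{13}, 1037--1057.

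Maruyama, Y. and Strawderman, W.E. (2010), `Robust Bayesian variable selection with sub-harmonic priors', arXiv:1009.1926.

Moreno, E., Gir\'on, F.J. and Casella, G. (2010), `Consistency of objective Bayes factors as the model dimension grows', \textit{Annals of Statistics} \textbf{38}, 1937--1952.

Moreno, E., Gir\'on, F.J. and Casella, G. (2015), `Posterior model consistency in variable selection as the model dimension grows', \textit{Statistical Science} \textbf{30}, 228--241.

Moreno, E., Serrano-P\'erez, J.J. and Torres-Ruiz, F. (2025), `Consistency of Bayes factors for linear models', arXiv:2505.11705.

Mukhopadhyay, M. (2015), `A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size', arXiv:1504.03796.

P\'erez, J.M. and Berger, J.O. (2002), `Expected-posterior prior distributions for model selection', \textit{Biometrika} \textbf{89}, 491--511.

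Vershynin, R. (2018), \textit{High-Dimensional Probability}, Cambridge University Press.

\endgroup

\end{document}
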